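# Cyclical optimal maps for repulsive costs: the exceptional dimension three

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the regularity of cyclical optimal maps in the multi-marginal transport problem for $|\det|$ on $\mathbb R^d$. All marginals equal one radial, absolutely continuous probability measure with finite $d$-th moment. If $d\neq3$, there is such a map which is real-analytic on an open set of full measure. If $d=3$, there is one made of countably many pieces of class $C^{1,\alpha}$ for all $\alpha<1$. However, none agrees with a $C^{1,1}$ map on a set of positive measure, and none is continuous on an open set of measure greater than $2/3$. Related obstructions apply to the Seidl–Gori-Giorgi–Savin ansatz for the Coulomb cost in $\mathbb R^3$. We also prove that, for three electrons and a radial density, the optimal coupling of the radii lies on countably many graphs.

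## Introduction

This paper concerns the regularity of deterministic solutions of

$$
(\mathcal{MK})\qquad \min\Big\{\int c(x_1,\dots,x_N)\,d\gamma\ :\ \gamma\in\Pi_N(\mu)\Big\},
$$

where $\Pi_N(\mu)$ is the set of probability measures on $(\mathbb R^d)^N$ with all marginals equal to $\mu$. We consider the costs

$$
c=-|\det(x_1,\dots,x_d)|\quad(N=d)\qquad\text{and}\qquad c=\sum_{i<j}\frac1{|x_i-x_j|}.
$$

For indistinguishable particles the natural deterministic plans are $(Id,T,\dots,T^{(N-1)})_\sharp\mu$, where $T$ is *cyclical*: $T_\sharp\mu=\mu$ and $T^{(N)}=Id$ almost everywhere.

Di Marino, Gerolin and Nenna [9] found that optimal cyclical maps can be forced to be irregular. For the repulsive harmonic cost and the uniform measure on a cube they built a fractal one. On $[0,1]$, with $N\ge3$ odd, they proved that none is differentiable almost everywhere, because an odd number of slopes $\pm1$ cannot add up to zero.

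For the determinant, Carlier and Nazaret [6] constructed optimal plans for radial marginals, and a linear, non-cyclical Monge solution in dimension four. In [9] the odd dimensions are left open and non-regular maps are anticipated. We show that, for radial marginals, what matters is whether $d=3$, and not the parity of $d$.

Later work has mainly concerned non-existence. Optimal maps may fail to exist for the repulsive harmonic cost [11] and for the Coulomb cost [15], and the radial ansatz of [18] is not always optimal [4, 8, 17]. We know of no earlier result on the regularity of cyclical maps for the determinant, or of the angular part of that ansatz.

### Organization of this paper

Section 1 contains the obstructions, which come from the geometry of the two-sphere. Section 2 proves a covering theorem that turns local solutions into global ones. Sections 3 and 4 treat the determinant and the Coulomb cost.

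### What is new?

Throughout, $\mu$ is a radial, absolutely continuous probability measure. In (i) and (ii) it also has finite $d$-th moment.

(i) *Piecewise analytic maps for $d\ne3$.* For $|\det|$ there is a cyclical optimal map which is real-analytic on an open cone of full measure. For odd $d$ it is also optimal for $\det$ (Theorem 3.1).

(ii) *A sharp threshold for $d=3$.* A cyclical optimal map can be made of countably many pieces that are $C^{1,\alpha}$ for all $\alpha<1$. It cannot have a single $C^{1,1}$ piece of positive measure, nor be continuous on an open set of measure greater than $2/3$ (Theorem 3.1).

(iii) *Irregular co-motion functions in $\mathbb R^3$.* For three electrons and a continuous positive density, a cyclical map realizing the ansatz of [18] is neither differentiable almost everywhere nor continuous on an open set of full measure (Corollary 4.3).

(iv) *No diffuse radial plans.* For three electrons in $\mathbb R^3$, the optimal coupling of the radii lies on countably many graphs (Theorem 4.5). So the diffuse plans found in [9] for the repulsive harmonic cost have no counterpart in this reduced problem.

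Several ideas are borrowed. Covering by repeated small random steps is Rödl's nibble [16]. Expansion is used to build measurable matchings on spheres in [13]. The space $Q$ of Section 2 comes from Gleason's frame functions [12]. Surfaces tangent to a contact structure on a set of positive area go back to Alberti [1] and Balogh [3]; see [2] for the threshold $C^{1,1}$ in that setting.

## 1. Why dimension three?

### 1.1. Reduction to spheres

Let $\sigma$ be the uniform probability on $S=S^{d-1}$, and let $\mu_{rad}$ be the law of $|x|$. A map defined almost everywhere is called continuous on an open set if it has a representative which is continuous there.

We call $\tau:S\to S$ an *automorphism* if $\tau_\sharp\sigma=\sigma$ and $\tau$ is injective on a Borel set $S_0$ of full measure. Then $\sigma(\tau(A))=\sigma(A)$ for every Borel $A\subset S_0$.

**Lemma 1.1.** *Let $T$ be cyclical, with $|T(x)|=s(|x|)$ a.e. Then for $\mu_{rad}$-a.e. $r$ the maps $\tau_{r,k}(y)=T^{(k)}(ry)/s^{(k)}(r)$ are automorphisms.*

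*Proof.* The map $s$ preserves $\mu_{rad}$, and $s^{(N)}=Id$ a.e. For bounded $\varphi$ and continuous $\psi$, the invariance of $\mu$ gives

$$
\int\varphi(s^{(k)}(r))\Big(\int\psi\circ\tau_{r,k}\,d\sigma-\int\psi\,d\sigma\Big)d\mu_{rad}(r)=0 .
$$

The function $\varphi\circ s^{(k)}$ is arbitrary, and countably many $\psi$ determine a measure. Hence $\tau_{r,k}$ preserves $\sigma$ for a.e. $r$. Injectivity follows from $T^{(N)}=Id$. ∎

### 1.2. Moving a rigid triple on the two-sphere

Let $u$ be a unit tangent field on an open set $U\subset S^2$, and put

$$
v=x\times u,\qquad f_\alpha=\cos\alpha\,x+\sin\alpha\,u .
$$

If $u$ is $C^1$, set $\theta=\langle dx,u\rangle$, $\theta'=\langle dx,v\rangle$ and $\omega=\langle du,v\rangle$. Then $du=-\theta x+\omega v$ and $dv=-\theta'x-\omega u$. Computing the signed Jacobian of $f_\alpha$ in the frames $(u,v)$ and $(\cos\alpha\,u-\sin\alpha\,x,\ v)$, we get

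$$
\omega=-(\operatorname{div}v)\,\theta+(\operatorname{div}u)\,\theta',\qquad Jf_\alpha=\cos\alpha+\sin\alpha\,\operatorname{div}u. \tag{1}
$$

If $u$ is $C^2$, we also have

$$
d\theta=\omega\wedge\theta',\qquad d\theta'=-\omega\wedge\theta,\qquad d\omega=-\theta\wedge\theta'. \tag{2}
$$

**Lemma 1.2.** *If $u$ is $C^2$, then $\operatorname{div}u$ and $\operatorname{div}v$ cannot both be constant on a set of positive measure.*

*Proof.* Otherwise a $C^1$ form $\omega-a\theta-b\theta'$, with $a,b$ constant, vanishes on such a set. Its differential vanishes at the density points. There (2) gives $-\theta\wedge\theta'=(a^2+b^2)\,\theta\wedge\theta'$, which is absurd. ∎

The formula for the Jacobian survives when $u$ is only continuous.

**Lemma 1.3.** *Let $U$ be connected, $u$ continuous and $\sin\alpha\neq0$. Suppose that $f_\alpha$ is injective and $\sigma(f_\alpha(A))=\sigma(A)$ for all Borel $A\subset U$. Then the distribution $\cos\alpha+\sin\alpha\operatorname{div}u$ is the constant $1$ or the constant $-1$.*

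*Proof.* We may assume $0<\alpha<\pi$. Let $\varepsilon=\pm1$ be the orientation of the embedding $f=f_\alpha$, and let $D\subset U$ be a small closed cap. Approximate $u$ uniformly on $D$ by smooth unit tangent fields $u_n$, with associated maps $f_n$. By (1),

$$
\cos\alpha\,\mathcal H^2(D)+\sin\alpha\int_{\partial D}u_n\cdot\nu\,d\mathcal H^1=\int_{S^2}\deg(f_n,D,y)\,d\mathcal H^2(y). \tag{3}
$$

Outside the null set $f(\partial D)$, the degrees converge to $\varepsilon\mathbf 1_{f(D)}$. We claim that they are bounded by $1$ in absolute value.

Let $y\notin f_n(\partial D)$ be a regular value. All solutions of $f_n(x)=y$ lie in $D\cap\{x\cdot y=\cos\alpha\}$, which is a single arc when $D$ is small. Along it write

$$
u_n=\cos\varphi\;e+\sin\varphi\;x\times e,\qquad e=\frac{y-\cos\alpha\,x}{\sin\alpha}.
$$

For $D$ small and $n$ large, $\varphi$ oscillates by less than $2\pi$, uniformly in $y$. So we can choose its determination in such a way that the solutions are the zeros of $\varphi$.

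Differentiate along the arc, whose unit tangent is $x\times e$. At a zero of $\varphi$ we find $\operatorname{div}u_n=\varphi'-\cot\alpha$, hence $Jf_n=\sin\alpha\;\varphi'$. The signs of $\varphi'$ at consecutive zeros alternate, which proves the claim.

By dominated convergence in (3), the flux of $u$ across every small cap equals $(\varepsilon-\cos\alpha)/\sin\alpha$ times its area. Averages of $\operatorname{div}u$ over shrinking caps converge to $\operatorname{div}u$ as distributions, and the lemma follows. ∎

**Proposition 1.4.** *Let $\tau_1=Id$, $\tau_2$, $\tau_3$ be automorphisms of $S^2$. Suppose that on a set $E$ of positive measure the products $\tau_i\cdot\tau_j$, $i\ne j$, are constant and different from $\pm1$. Then each of the following is impossible:*

*(a) $\tau_2$ agrees on $E$ with a $C^2$ map;*

*(b) $\tau_2$ agrees on $E$ with a $C^1$ map, and $\tau_1,\tau_2,\tau_3$ are linearly dependent on $E$;*

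*(c) $E$ is open, and $\tau_2,\tau_3$ are continuous and injective on $E$, with $\sigma(\tau_i(A))=\sigma(A)$ for all Borel $A\subset E$.*

*Proof.* Let $u$ be the normalized tangential part of $\tau_2$, or of its extension in cases (a) and (b). Shrink $E$, to a connected component in case (c), so that on $E$

$$
\tau_2=\cos\alpha_2\,x+\sin\alpha_2\,u,\qquad \tau_3=\cos\alpha_3\,x+\sin\alpha_3\,(\cos\beta\,u+\sin\beta\,v)
$$

with constant angles. The quantities

$$
\cos\alpha_2+\sin\alpha_2\operatorname{div}u,\qquad \cos\alpha_3+\sin\alpha_3\,(\cos\beta\operatorname{div}u+\sin\beta\operatorname{div}v)
$$

are constants $\pm1$ on $E$. In case (c) this is Lemma 1.3. In cases (a) and (b) it follows from (1) and the area formula, after shrinking $E$ again.

Suppose first that the three vectors are dependent. We may take $\beta=0$, and we put $\alpha_1=0$. A nontrivial relation $\sum\lambda_i\tau_i=0$ means that $\sum\lambda_i\cos\alpha_i=\sum\lambda_i\sin\alpha_i=0$. Hence $\lambda_1\pm\lambda_2\pm\lambda_3=0$. But the $|\lambda_i|$ are the sides of a nondegenerate triangle, a contradiction.

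Otherwise $\sin\beta\ne0$, so $\operatorname{div}u$ and $\operatorname{div}v$ are constant on $E$. In case (a) this contradicts Lemma 1.2. In case (c) the field $u$ has constant divergence and curl on an open set. It is therefore smooth by elliptic regularity, and Lemma 1.2 applies again. ∎

## 2. From local to global solutions

In this section $d\ge3$ and $G=SO(d)$, with Haar probability $dg$. The columns of $g$ are $g_1,\dots,g_d$. For $A\subset G$ we put $A_i=\{g_i:g\in A\}$.

**Definition 2.1 (Tile).** A compact set $\Sigma\subset G$ is a *tile* if the maps $g\mapsto g_i$ are injective on $\Sigma$, the sets $\Sigma_i$ are pairwise disjoint, and $\sigma(A_1)=\dots=\sigma(A_d)$ for all Borel $A\subset\Sigma$. We denote this common value by $\sigma_\Sigma(A)$. The *trace* of $\Sigma$ is $[\Sigma]=\bigcup_i\Sigma_i$.

Left translates of tiles are tiles. On the trace of a tile, $g_i\mapsto g_{i+1}$ (indices modulo $d$) is a measure-preserving map whose orbits are orthonormal bases.

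**Theorem 2.2 (Covering theorem).** *Suppose that there is $c_0>0$ and, for every small $\delta$, a tile $\Sigma^\delta$ such that $|g_i-e_i|\le\delta$ on $\Sigma^\delta$ for all $i$, and $\sigma(\Sigma_1^\delta)\ge c_0\delta^{d-1}$. Then almost all of $S$ is a countable disjoint union of traces of left translates of these tiles.*

A greedy choice of tiles might leave a remainder containing no orthonormal basis. We avoid this by preserving a coercivity inequality at every step.

### 2.1. Good remainders

For a function $u$ on $S$ put $\hat u(g)=\sum_iu(g_i)$. Define $M$ by $\int u\,Mf\,d\sigma=\int\hat uf\,dg$. Thus $Mf$ is the sum of the marginal densities of $f$, and it is continuous when $f$ is.

Let $Q$ be the space of traceless quadratic forms. For $q\in Q$ we have $\hat q=0$, hence

$$
\int_{[\Sigma]}q\,d\sigma=\int_\Sigma\hat q\,d\sigma_\Sigma=0\quad\text{for every tile }\Sigma. \tag{4}
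$$

Let $Ku(x)$ be the mean of $u$ over $S\cap x^\perp$. By the Funk–Hecke formula, $K$ vanishes on spherical harmonics of odd degree, and multiplies those of degree $2k$ by

$$
(-1)^k\prod_{j=1}^k\frac{2j-1}{2j+d-3}=O(k^{-1/2}).
$$

We use three consequences.

**(K1)** By the Sobolev embedding, $K:L^2\to L^{2p}$ is bounded for some $p>1$.

**(K2)** A high power of $K$ has a continuous kernel, so $I+(d-1)K$ is Fredholm on $L^1$. Its kernel is $Q$, since the eigenvalue $-1/(d-1)$ occurs only in degree two.

**(K3)** If $a_n\rightharpoonup a$ and $b_n\rightharpoonup b$ weakly* in $L^\infty(S)$ and $i\ne j$, then $a_n(g_i)b_n(g_j)\rightharpoonup a(g_i)b(g_j)$ weakly* in $L^\infty(G)$. Indeed, by conditioning and density it suffices to test against products $\varphi(g_i)\psi(g_j)$. This gives $\int\varphi a_nK(\psi b_n)\,d\sigma$, and $K$ is compact on $L^2$.

For an open set $R\subset S$ define

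$$
G_R=\{g:g_1,\dots,g_d\in R\},\qquad \mathcal C(R)=\{u\in L^\infty(R):\hat u\ge0\text{ a.e. on }G_R\},
$$

and $\operatorname{dist}_R(u)=\min_{q\in Q}\int_R|u-q|\,d\sigma$.

**Definition 2.3.** An open set $O\subset S$ is a *reserve* if every $x\in S$ is the first column of some $g\in G$ with $g_2,\dots,g_d\in O$. A reserve $R$ is *good* if, for some $\kappa>0$,

$$
\int_Ru\,d\sigma\ge\kappa\operatorname{dist}_R(u)\quad\text{for all }u\in\mathcal C(R).
$$

Taking $u=\pm q$ shows that every $q\in Q$ has zero integral on a good set. The whole sphere is good. Indeed, for $u\in\mathcal C(S)$, conditioning on $g_1$ and (K2) give

$$
d\int u\,d\sigma=\|\hat u\|_1\ge\|u+(d-1)Ku\|_1\ge c\operatorname{dist}_S(u).
$$

**Lemma 2.4.** *(i) Every reserve contains reserves whose closure has arbitrarily small measure.*

*(ii) For every reserve $O$ there is a constant $C_O$ with the following property. If $R\supset O$ is open, $u\in\mathcal C(R)$ and $\int_R|u|\le1$, then $\int_R(u+L)_-\le C_OL^{1-p}$ for all $L>0$.*

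*Proof.* (i) Let $R$ be a reserve, and let $I\subset\mathbb R$ be open, dense and of small length. The set $D$ of points of $S$ having some coordinate in $I$ is open and has small measure.

On the connected manifold $\{g:g_1=x\}$, each $g_j$ with $j\ge2$ has a coordinate which is a nonconstant analytic function. So the condition $g_j\in D$ is open and dense there, and $R\cap D$ is a reserve. Exhaust it by open sets with closures in $R\cap D$. By compactness of $S$, one of them is a reserve.

(ii) The conditional probability that $g_2,\dots,g_d\in O$, given $g_1=x$, is positive and lower semicontinuous in $x$. It is therefore at least some $c>0$. Let $A=\{u>t/(d-1)\}$. Since $\hat u\geq0$, we have $(d-1)K\mathbf 1_A\ge c$ a.e. on $\{u<-t\}$. By (K1),

$$
\sigma\{u<-t\}\le C\sigma(A)^p\le C't^{-p}.
$$

Now integrate over $t>L$. ∎

Fix $\eta=1/d^2$. The next lemma is the central step.

**Lemma 2.5 (Stability).** *Let $O\subset R_n\subset R$ be open sets, where $O$ is a reserve and $\int_{R_n}q=0$ for all $q\in Q$. Suppose that $\mathbf 1_{R_n}\rightharpoonup w$, with $w\ge1-\eta$ on $R$, and that for some $\kappa>0$*

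$$
\int_Ruw\,d\sigma\ge\kappa\operatorname{dist}_R(u)\quad\text{for all }u\in\mathcal C(R). \tag{5}
$$

*Then $R_n$ is good for all large $n$.*

*Proof.* Suppose not. After subtracting elements of $Q$ and rescaling, we find along a subsequence $u_n\in\mathcal C(R_n)$ with

$$
\int_{R_n}|u_n|=\operatorname{dist}_{R_n}(u_n)=1,\qquad\int_{R_n}u_n\le\frac1n .
$$

Fix $\varepsilon>0$. By Lemma 2.4 there is $L$ with $\int_{R_n}(u_n+L)_-\le\varepsilon$ for all $n$. Let $v_n$ be the truncation of $u_n$ to $[-L,(d-1)L]$. It belongs to $\mathcal C(R_n)$, because a term truncated from above compensates all the others. With $E_n=\int_{R_n}(u_n-v_n)_+$ we have

$$
E_n+\int_{R_n}v_n\le\varepsilon+\frac1n. \tag{6}
$$

Along a further subsequence, $(Id,v_n)_\sharp(\sigma|_{R_n})$ converges to a measure $w(x)\,\sigma(dx)\,\nu_x(dt)$, where the $\nu_x$ are probabilities. As usual for Young measures, $\psi(\cdot,v_n)\mathbf 1_{R_n}\rightharpoonup w\int\psi(\cdot,t)\,\nu(dt)$ for every bounded Carathéodory function $\psi$. Let $v(x)$ be the mean of $\nu_x$, and let $m(x)$ be the minimum of its support.

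For $\theta>0$ put

$$
a_n=(m+\theta-v_n)_+\mathbf 1_{R_n},\qquad b_n=(v_n-m)_+\mathbf 1_{R_n}.
$$

The weak limit of $a_n$ is positive a.e. on $R$, and that of $b_n$ is $w(v-m)\le v-m$. For each $i$ and a.e. $g\in G_R$,

$$
a_n(g_i)\,\big(-\theta-\hat m(g)\big)_+\Big(1-\sum_{j\ne i}\mathbf 1_{R\setminus R_n}(g_j)\Big)\le a_n(g_i)\sum_{j\ne i}b_n(g_j).
$$

Indeed, if the left side is positive then $g\in G_{R_n}$, and $0\le\hat v_n(g)\le\hat m(g)+\theta+\sum_{j\ne i}b_n(g_j)$.

Each term contains at most two factors depending on $n$, so (K3) lets us pass to the limit. Divide by the limit of $a_n(g_i)$, let $\theta\to0$ and average over $i$. We obtain

$$
z:=m+\lambda(v-m)\in\mathcal C(R),\qquad\text{where }\lambda=\frac{d-1}{d\,(1-(d-1)\eta)}<1 .
$$

Put $X=\int_R(v-m)w$. Since $v=z+(1-\lambda)(v-m)$, inequalities (5) and (6) give

$$
\limsup_nE_n+\kappa\operatorname{dist}_R(z)+(1-\lambda)X\le\varepsilon .
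$$

Moreover $\lim_n\int_{R_n}|v_n-z|\le2X$. Letting $n\to\infty$ in

$$
1=\operatorname{dist}_{R_n}(u_n)\le\varepsilon+E_n+\int_{R_n}|v_n-z|+\operatorname{dist}_R(z),
$$

we find $1\le\varepsilon\big(2+\tfrac2{1-\lambda}+\tfrac1\kappa\big)$. This is false for small $\varepsilon$. ∎

### 2.2. Proof of the covering theorem

Let $R$ be good, with constant $\kappa$. We shall find a finite disjoint union of traces $P\subset R$ such that $R\setminus P$ is good and $\sigma(P)\ge c_1\sigma(R)$, where $c_1>0$ depends only on $d$ and $c_0$. Iterating from $R=S$ then proves the theorem.

*Step 1: a fractional covering.* For every $\varepsilon>0$ there are a reserve $O\subset R$ and a function $0\le f\in C_c(G_{R\setminus\overline O})$ such that

$$
Mf\le1,\qquad\int_R(1-Mf)\le\varepsilon .
$$

To see this, note that $\int_Ru\ge0$ on $\mathcal C(R)$. By the Hahn–Banach theorem, $\mathbf 1_R$ is therefore an $L^1$ limit of functions $Mf_0$ with $0\le f_0\in C_c(G_R)$.

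Take $O$ from Lemma 2.4(i). Let $\chi:S\to[0,1]$ be continuous, zero near $\overline O$, and equal to $1$ outside a set of small measure. Set

$$
\psi=\frac{\chi}{\max(1,Mf_0)},\qquad f(g)=f_0(g)\prod_i\psi(g_i).
$$

Then $Mf\le\psi Mf_0\le1$. The loss of mass is

$$
\int(f_0-f)\le\int(1-\psi)Mf_0\le\int(Mf_0-1)_++\int(1-\chi),
$$

which is as small as we wish.

*Step 2: coercivity persists.* Let $0\le f'\le\eta f$ and $w=\mathbf 1_R-Mf'$. Then $w\ge1-\eta$ on $R$, and $\int qw=0$ for $q\in Q$. To check (5) we may thus assume that $u\in\mathcal C(R)$ satisfies $\int_R|u|=\operatorname{dist}_R(u)=1$. Using $\hat u\ge0$ and Lemma 2.4(ii) for the reserve $R$, we get

$$
\int uw\ge(1-\eta)\int_Ru+\eta\int_Ru\,(1-Mf)\ge(1-\eta)\kappa-L\varepsilon-C_RL^{1-p}.
$$

Choose $L$ large, and then $\varepsilon\le\sigma(R)/2$ small. With the corresponding $f$, inequality (5) holds with constant $\kappa/2$ for every such $f'$.

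*Step 3: random tiles.* Let $I=\int f\,dg\ge\sigma(R)/(2d)$ and $s_\delta=\sigma(\Sigma^\delta_1)$. Given $0<\eta'\le\eta$, draw $k=\lfloor\eta'I/s_\delta\rfloor$ independent points $g^1,\dots,g^k$ with density $f/I$. Discard a point if one of its columns is within $2\delta$ of a column of another point.

Since $Mf\le1$, a given point is discarded with probability at most $kC_d\delta^{d-1}/I\le C_d\eta'/c_0$. Fix $\eta'=\eta'(d,c_0)$ so that this is at most $1/4$. Then with probability at least $1/2$, at least half of the points are kept. Also, $s_\delta$ times the counting measure of all the points converges weakly to $\eta'f\,dg$, in probability, as $\delta\to0$.

We can therefore choose $\delta_n\to0$ and outcomes such that $s_{\delta_n}$ times the counting measure of the kept points converges to $f'dg$, with

$$
0\le f'\le\eta'f,\qquad\int f'\ge\eta'I/2 .
$$

Let $P_n$ be the union of the traces $[g^l\Sigma^{\delta_n}]$ over the kept points. These traces are disjoint, and they lie in $R\setminus O$ for large $n$. Testing against continuous functions gives $\mathbf 1_{P_n}\rightharpoonup Mf'$. Hence $\sigma(P_n)\ge\eta'\sigma(R)/5$ for large $n$. By (4), Step 2 and Lemma 2.5, the set $R\setminus P_n$ is good for large $n$. ∎

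## 3. Cyclical maps for the Determinant

Assume that $\int|x|^d\,d\mu<\infty$. We have

$$
\det(x_1,\dots,x_d)\le|\det(x_1,\dots,x_d)|\le\frac1d\sum_i|x_i|^d .
$$

Equality holds for the law of $(rg_1,\dots,rg_d)$, where $r\sim\mu_{rad}$ and $g$ is an independent uniform rotation; this is the plan of [6]. So the problems for $\det$ and $|\det|$ have the same value. A cyclical map is optimal for $|\det|$ exactly when almost every orbit consists of $d$ orthogonal vectors of equal length.

For even $d$ a cyclic shift changes the sign of $\det$, so every cyclical map gives $\int\det=0$. For this reason we state the theorem for $|\det|$.

**Theorem 3.1.** *Let $d\ge2$, and let $\mu$ be a radial, absolutely continuous probability measure on $\mathbb R^d$ with finite $d$-th moment. Consider the maximization of $\int|\det|\,d\gamma$ over $\Pi_d(\mu)$.*

*(i) If $d\neq3$, there is a cyclical optimal map which is real-analytic on an open cone of full Lebesgue measure.*

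*(ii) If $d=3$, there are a cyclical optimal map $T$ and countably many compact sets covering almost all of $\mathbb R^3$, on each of which $T$ agrees with a map of class $C^{1,\alpha}$ for all $\alpha<1$. In particular, $T$ is approximately differentiable a.e.*

*(iii) If $d=3$, no cyclical optimal map agrees with a $C^{1,1}$ map on a set of positive $\mu$-measure. Moreover, none is continuous on an open set $V$ with $\mu(V)>2/3$.*

*For odd $d$, the same statements hold with $\det$ in place of $|\det|$.*

We first construct the tiles.

**Lemma 3.2.** *If $d\ge4$, there is a real-analytic map $F$ from a neighbourhood of $0\in\mathbb R^{d-1}$ to $SO(d)$, with $F(0)=I$, whose columns all have the same constant nonzero absolute Jacobian as maps into $S$.*

*Proof.* Number the columns from $0$ to $d-1$, and let $[k]\in\{0,\dots,d-1\}$ be the residue of $k$ modulo $d$. Choose linear forms $b_0,\dots,b_{d-1}$ that span the dual of $\mathbb R^{d-1}$ and have sum zero. Any $d-1$ of them have the same absolute determinant $J_*>0$.

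We look for $F=\exp X$, where $X$ is antisymmetric and

$$
X_{ij}(s)=b_{[i+j]}(s)+\varphi_{ij}(s)\quad(i<j),\qquad\varphi(0)=0 .
$$

Write $\varphi_{ji}=\varphi_{ij}$. At $s=0$, the differential of the $i$-th column has components $\pm(b_{[i+j]}+d\varphi_{ij})$, $j\ne i$. Every $b_k$ except $b_{[2i]}$ appears exactly once.

Put $\ell=\sum_kk^2b_k$. For each $i$,

$$
\ell=\sum_{j\ne i}c_{ij}\,b_{[i+j]},\qquad c_{ij}=[i+j]^2-[2i]^2\ne0 .
$$

If $d\varphi_{ij}(0)=t_{ij}\,\ell$, the $i$-th absolute Jacobian at $0$ is therefore $J_*\,|1+\sum_{j\neq i}c_{ij}t_{ij}|$.

We claim that the linear map $t\mapsto(\sum_{j\ne i}c_{ij}t_{ij})_i$ is onto $\mathbb R^d$. A vector $y$ orthogonal to its range satisfies $c_{ij}y_i+c_{ji}y_j=0$ for all $i\ne j$. The three equations involving only $y_0,y_1,y_2$ have determinant

$$
c_{01}c_{12}c_{20}+c_{10}c_{21}c_{02}=\begin{cases}-88&\text{if }d=4,\\ \ \ \,24&\text{if }d\ge5.\end{cases}
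$$

(For $d=3$ it vanishes.) Hence $y_0=0$, and then $y=0$, proving the claim.

Let $\varphi$ take values in a $d$-dimensional subspace on which this linear map is invertible, and choose linear coordinates with $s_1=\ell$. By the analytic implicit function theorem, the requirement that all $d$ absolute Jacobians equal $J_*$ can be written locally as

$$
\partial_1\varphi=H(s,\varphi,\partial_2\varphi,\dots,\partial_{d-1}\varphi),
$$

with $H$ analytic and $H(0)=0$. The Cauchy–Kovalevskaya theorem gives a solution with $\varphi=0$ on $\{s_1=0\}$. ∎

**Lemma 3.3.** *There is a surface in $SO(3)$, of class $C^{1,\alpha}$ for all $\alpha<1$, on which the three maps $g\mapsto g_i$ have equal nonzero Jacobians at every point of a compact subset of positive area.*

*Proof.* Put $\omega_1=\langle dg_2,g_3\rangle$, and define $\omega_2,\omega_3$ cyclically. As in (2), the pull-back of the area form by $g_1$ is $\omega_2\wedge\omega_3=-d\omega_1$, and similarly for $g_2$ and $g_3$.

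The form $\vartheta=\omega_1+\omega_2+\omega_3$ satisfies $\vartheta\wedge d\vartheta=-3\,\omega_1\wedge\omega_2\wedge\omega_3$, so it is a contact form. On $\ker\vartheta$ the three pull-backs coincide and are nonzero. In Darboux coordinates, $\vartheta=dz-s\,dt$. The dilations $(s,t,z)\mapsto(\varepsilon s,\varepsilon t,\varepsilon^2z)$ preserve this kernel. It thus suffices to find a graph $z=h(s,t)$ over $[0,1]^2$, of the stated regularity, with $\nabla h=(0,s)$ on a compact set of positive measure.

Such functions are due to Alberti [1] and Balogh [3]. Here is a direct construction. Let $C\subset[0,1]$ be a Cantor set of positive length whose $k$-th generation consists of intervals of length at most $2^{-k}$, at mutual distance at least $ck^{-2}2^{-k}$. For $k\ge1$ let $m_k(s)$ be the midpoint of the interval containing $s$, and put $m_0=0$. On the $k$-th generation set

$$
A_k(s)=m_k(s)-m_{k-1}(s),\qquad B_k(t)=t-m_k(t).
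$$

Extend these functions by cut-offs, so that their derivatives of order $j=0,1,2$ are $O\big(2^{-k}(k^22^k)^j\big)$. The product $A_k(s)B_k(t)$ has $C^1$ norm $O(k^22^{-k})$ and $C^2$ norm $O(k^4)$. By interpolation, $h=\sum_kA_k(s)B_k(t)$ converges in $C^{1,\alpha}$ for every $\alpha<1$. On $C\times C$ we have $\partial_sh=0$ and $\partial_th=\sum_kA_k(s)=s$. ∎

*Proof of Theorem 3.1.* For $d=2$, rotate the first and third quadrants by $\pi/2$, and the other two by $-\pi/2$.

For $d\ge4$, let $\Sigma^\delta$ be the image under $F$ of the closed ball of radius $c\delta$, with $c$ small. For $d=3$, translate the surface of Lemma 3.3 so that the identity is a density point of the compact subset. Let $\Sigma^\delta$ be the part of that subset within distance $c\delta$ of the identity. By the inverse function theorem and the area formula, in both cases these are tiles satisfying the hypotheses of Theorem 2.2.

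On each trace given by that theorem define $\tau(g_i)=g_{i+1}$, and put $\tau=Id$ on the remaining null set. Then $T(x)=|x|\,\tau(x/|x|)$ is cyclical and optimal. For odd $d$ the cyclic shifts are even permutations, so $T$ is also optimal for $\det$.

On each piece, $\tau$ is one projection of the surface composed with the inverse of another. This proves (ii). For $d\ge4$ the pieces are analytic images of closed balls and have null boundaries, which proves (i).

For (iii), let $T$ be cyclical and optimal. By Lemma 1.1, for a.e. $r$ the map $\tau=\tau_{r,1}$ is an automorphism such that $\tau^{(3)}=Id$ and the orbits are orthonormal, almost everywhere.

A $C^{1,1}$ map agrees with a $C^2$ map outside a set of arbitrarily small measure [10, 3.1.15]. So the first assertion follows from Fubini's theorem and Proposition 1.4(a).

For the second, choose such a radius $r$ for which $V_r=\{y\in S:ry\in V\}$ has measure greater than $2/3$. The set

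$$
W=\{y\in V_r:\tau(y)\in V_r,\ \tau^{(2)}(y)\in V_r\}
$$

is open and has positive measure. By continuity, $\tau^{(3)}=Id$ and the orthonormality relations hold everywhere on $W$. Thus $\tau$ is a homeomorphism of $W$. For Borel $A\subset W$, the set $\tau^{-1}(\tau(A))$ differs from $A$ by a null set, so $\sigma(\tau(A))=\sigma(A)$. The maps $\tau$ and $\tau^{(2)}$ now contradict Proposition 1.4(c). ∎

**Remark 3.4.** In (i) some discontinuities are unavoidable. Suppose that $\tau:S\to S$ is continuous, with $\tau^{(d)}=Id$ and orthonormal orbits. Both $\tau$ and $d^{-1/2}\sum_{k=0}^{d-1}\tau^{(k)}$ are homotopic to the identity, since neither sends a point to its antipode. The second map factors through the $d$-sheeted covering of the closed oriented manifold $S/\langle\tau\rangle$. Its degree, which is $1$, would then be divisible by $d$.

## 4. The Coulomb cost in $\mathbb R^3$

In this section $d=3$, and $\mu$ is any radial, absolutely continuous probability measure.

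### 4.1. Maps of Seidl type

We call a triple *aligned* if it lies on a line through the origin. A triple which minimizes the Coulomb energy for given radii $r_i>0$ satisfies

$$
\sum_{j\ne i}\frac{x_i-x_j}{|x_i-x_j|^3}=p_ix_i\qquad(i=1,2,3) \tag{7}
$$

for some multipliers $p_i$. For $\{i,j,k\}=\{1,2,3\}$ put

$$
a_i=|x_j-x_k|,\qquad s=a_1^3+a_2^3+a_3^3,\qquad e=a_1a_2+a_1a_3+a_2a_3,\qquad B_i=(a_j+a_k)s-ea_i^2 .
$$

**Lemma 4.1.** *A non-aligned solution of (7) is a nondegenerate triangle with $\sum a_i^3x_i=0$. Its vectors are pairwise non-parallel, and*

$$
r_i=a_ja_k\sqrt{B_i}/s,\qquad p_ir_i^3=B_i^{3/2}/s^2 . \tag{8}
$$

*Proof.* The $i$-th equation is a linear relation in which the coefficients of $x_j$ and $x_k$ are nonzero, with ratio $a_j^3:a_k^3$. The vectors thus span exactly a plane, and their only relation up to a factor is $\sum a_i^3x_i=0$. Two parallel vectors, or a degenerate triangle, would give a second relation.

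Now $sx_i=a_j^3(x_i-x_j)+a_k^3(x_i-x_k)$. Comparing with (7) gives $p_i=s/(a_ja_k)^3$, and the law of cosines gives $r_i$. ∎

In the ansatz of [18], the radii are related by a one-dimensional cyclical map. The mutual angles are then chosen, as functions of the radii, so as to minimize the energy. The orientation of the configuration is left free; see [17, Section III]. Accordingly, we say that a cyclical map $T$ is *of Seidl type* if all the products $T^{(i)}(x)\cdot T^{(j)}(x)$ are a.e. functions of $|x|$.

Let $\mathcal N$ be the set of points whose orbit contains three pairwise non-parallel vectors.

**Theorem 4.2.** *Let $N\ge3$, and let $T$ be of Seidl type with $\mu(\mathcal N)>0$.*

*(i) $T$ is not continuous on any open set of full $\mu$-measure.*

*(ii) If $N=3$ and almost every orbit satisfies (7), then $T$ fails to be approximately differentiable at $\mu$-a.e. point of $\mathcal N$.*

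*Proof.* (i) Suppose that $T$ is continuous on such a set $V$. Since $T$ is cyclical, there are $i,j$ such that $x,T^{(i)}(x),T^{(j)}(x)$ are pairwise non-parallel for a set of radii of positive measure. For almost every such $r$, the set

$$
W=\{y\in S:T^{(k)}(ry)\in V\text{ for }0\le k<N\}
$$

is open and of full measure. By continuity, $T^{(N)}=Id$ everywhere on $rW$. So the automorphisms $\tau_{r,i}$ and $\tau_{r,j}$ are continuous and injective on $W$. As $W$ has full measure, they preserve the measure of its Borel subsets. This contradicts Proposition 1.4(c).

(ii) Otherwise $T$ agrees with a $C^1$ map on a subset of $\mathcal N$ of positive measure [10, 3.1.16]. The orbits are linearly dependent by Lemma 4.1. Fubini's theorem and Proposition 1.4(b) give a contradiction. ∎

**Corollary 4.3.** *Let $N=3$, and let $\mu$ have a continuous positive density. A cyclical map realizing the ansatz of [18] is neither differentiable almost everywhere nor continuous on an open set of full measure.*

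*Proof.* By Lemma 4.1 and Theorem 4.2, it suffices to find a set of positive measure of non-aligned orbits. Let $F$ be the distribution function of $\mu_{rad}$. The radii of the ansatz are

$$
r_1=F^{-1}(t),\qquad r_2=F^{-1}(\tfrac23-t),\qquad r_3=F^{-1}(\tfrac23+t),\qquad 0<t<\tfrac13 .
$$

As $t\to0$ we have $r_1\to0$, $r_1\ge ct^{1/3}$ and $r_3-r_2=O(t)$, while $r_2$ and $r_3$ tend to some $r_*>0$. For small $t$, an aligned minimizer would have its outer electrons on opposite sides. Their interaction with the inner one would be

$$
\frac1{r_2\pm r_1}+\frac1{r_3\mp r_1}=\frac1{r_2}+\frac1{r_3}+\frac{2r_1^2}{r_*^3}+o(r_1^2).
$$

Turning $x_1$ by a right angle brings this below $1/r_2+1/r_3$. So the minimizers are not aligned for small $t$. ∎

### 4.2. Optimal plans for three electrons

For three electrons, optimality by itself leaves only countably many shapes for almost every radius. We parametrize triangles up to similarity by the surface $\{s=1\}$.

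**Lemma 4.4.** *Near every nondegenerate triangle, $(B_1,B_2)$ are analytic coordinates on $\{s=1\}$. In these coordinates let $h=\log(r_2/r_1)$, with $r_i$ given by (8). Then $\partial_1\partial_2h$ does not vanish identically on any open set.*

The second assertion says that the level curves of $B_1,B_2,B_3$ form a web whose Blaschke curvature is not identically zero.

*Proof.* On $\{s=1\}$ we have $\sum a_i^2\,da_i=0$ and

$$
dB_i=\sum_jda_j-(1+2ea_i)\,da_i-a_i^2\,de .
$$

It follows that $\sum a_i\,dB_i=0$. So a tangent vector $\xi$ annihilated by $dB_1$ and $dB_2$ is also annihilated by $dB_3$. Multiplying by $\xi_i$ and summing gives $(\sum\xi_i)^2=\sum(1+2ea_i)\xi_i^2$.

By symmetry assume that $a_3$ is the longest side, and put $t_i=a_i/a_3$. Then $2ea_3\ge2(a_1+a_2)a_3^2\ge s=1$. Hence, by the Cauchy–Schwarz inequality,

$$
\sum(1+t_i)\xi_i^2\le\Big(\sum\xi_i\Big)^2=\Big(\sum(1-t_i^2)\xi_i\Big)^2\le\sum\frac{(1-t_i^2)^2}{1+t_i}\cdot\sum(1+t_i)\xi_i^2 .
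$$

The first factor on the right is at most $2-t_1-t_2<1$. So $\xi=0$, which proves the first assertion.

Write $(a,b,c)=(a_1,a_2,a_3)$. By (8), $\partial_1\partial_2h=\partial_1\partial_2\log(a/b)$. Let $\Delta$ be the Jacobian of $(B_1,B_2)$ with respect to $(a,b)$. The function $a^2b^2\Delta^3\,\partial_1\partial_2\log(a/b)$ extends analytically to the connected domain $\{a^3+b^3<1\}$. On $\{a=0\}$ it equals $b^2\Delta\,\partial_bB_1\,\partial_bB_2$, and there

$$
\partial_aB_1=0,\qquad\partial_bB_1=1-b^2/c^2,\qquad\partial_aB_2=c(c^2-b^2),\qquad\partial_bB_2=-4b^2c .
$$

So it is nonzero when $a=0<b<c$. The identity theorem concludes the proof. ∎

**Theorem 4.5.** *Let $N=3$, and let $\mu$ be radial and absolutely continuous on $\mathbb R^3$. Every optimal plan $\gamma$ for the Coulomb cost is concentrated on a set in which, for a.e. $r$, the triples with $|x_1|=r$ form countably many $O(3)$-orbits. In particular, the law of $(|x_1|,|x_2|,|x_3|)$ is concentrated on countably many graphs over the first variable.*

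For other costs, conclusions of this kind are obtained in [14] from generalized twist conditions.

*Proof.* We may average $\gamma$ over permutations and over $O(3)$.

The aligned part of $\gamma$ is optimal for its own marginals. Identify the line of each aligned triple with $\mathbb R$, using one of the two linear isometries at random. This gives a symmetric one-dimensional plan with atomless marginals. It is optimal, since any competitor can be placed on a uniformly random line. By [7], such a plan is the symmetrization of a plan induced by a map. So the aligned part contributes finitely many orbits for a.e. $r$.

For the other triples we use duality [5], [9, Section 3.1]. There is a Lipschitz semiconcave function $\phi$ with $\sum\phi(x_i)\le c$ on $(\operatorname{supp}\mu)^3$, and with equality $\gamma$-a.e. By averaging we take $\phi$ radial, and we view it as a function of $r$.

Differentiating at density points of $\operatorname{supp}\mu$ shows that (7) holds $\gamma$-a.e., with $p_i=-\phi'(r_i)/r_i$. By (8), the shape of almost every non-aligned triple, normalized to $s=1$, satisfies

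$$
B_i=\Phi(\log r_i),\qquad\text{where }\Phi(\log r)=\big(-r^2\phi'(r)\big)^{2/3}.
$$

We define $\Phi$ only at radii where $\phi'<0$ and $\phi'$ is differentiable relative to its domain. By semiconcavity, this discards a $\gamma$-null set of non-aligned triples.

Cover the space of triangles by countably many coordinate rectangles from Lemma 4.4, and fix one. Put $\rho=\log r_1$ and $t=B_2$. The orbits in question correspond injectively to points of

$$
Y=\big\{(\rho,t):\ t=\Phi\big(\rho+h(\Phi(\rho),t)\big)\big\}.
$$

At a point of $Y$, write $k_1=\Phi'(\rho)$ and $k_2=\Phi'(\rho+h)$. Increments within $Y$ satisfy

$$
\delta t=k_2\big[(1+k_1\partial_1h)\,\delta\rho+\partial_2h\,\delta t\big]+o(|\delta\rho|+|\delta t|).
$$

If the point is not isolated in its vertical section, then $k_2\partial_2h=1$. Therefore either $k_1\partial_1h=-1$, or $\delta\rho=o(|\delta t|)$.

The points of the second kind lie on countably many Lipschitz graphs $\rho=\psi(t)$, with $\psi'=0$ at almost all the corresponding $t$. Their projection on the $\rho$-axis is thus null.

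Let $\rho$ lie outside this null set, and suppose that its section is uncountable. Then $\Phi'(\rho)\,\partial_1h(\Phi(\rho),t)=-1$ for uncountably many $t$, hence for all $t$ by analyticity. So $\partial_1\partial_2h(\Phi(\rho),\cdot)\equiv0$, and by Lemma 4.4 the value $\Phi(\rho)$ belongs to a fixed countable set. Since $\Phi'(\rho)\ne0$, the point $\rho$ is isolated in its level set. There are therefore only countably many such $\rho$. ∎

**Corollary 4.6.** *In the setting of Theorem 4.5, let $T$ be a cyclical optimal map such that $|T(x)|$ depends only on $|x|$. Then $T$ fails to be approximately differentiable at $\mu$-a.e. point whose orbit is not aligned.*

*Proof.* By Theorem 4.5, almost every sphere splits, up to a null set, into countably many sets on which the mutual angles are constant. The proof of Theorem 4.2(ii) applies to each of them. ∎

## 5. Conclusion

For the determinant with equal radial densities, piecewise analytic cyclical solutions exist exactly when $d\ne3$. In dimension three a contact structure on $SO(3)$ places the threshold for their pieces at $C^{1,1}$.

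We have not determined whether finitely many pieces suffice for $d\ge4$, whether the constant $2/3$ is optimal, or whether approximate differentiability in Theorem 3.1(ii) can be improved to classical differentiability almost everywhere. For the Coulomb cost, our regularity results do not cover maps that send one sphere to several.
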